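# Gradient Target Tracking Either Cycles or Truncates the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far gradient-based target updates can replace the hard update of the deep Q-network (DQN). We study all rules that train $m$ networks simultaneously on single transitions, each on its own smooth loss. A rule is called stable if it is stable with lookup tables and has no attracting cycle with any overparameterized architecture. We prove that the linearization of a stable rule must be a hierarchy of potential games. In particular, both gradient target tracking algorithms of Park, Lee and Lee can cycle, for every tracking weight and on almost every Markov decision process with at least two states and two actions.

We then find the exact price of stability. Among stable rules that learn only from rewards, the smallest worst-case bias is exactly $\gamma^m/(1-\gamma)$, so fixed-horizon Q-learning is optimal. Finally, we break this barrier for off-policy evaluation by also learning sample weights. With horizon $H=1/(1-\gamma)$ and concentrability $C$, a stable rule with $O(\sqrt H\log(CH/\varepsilon))$ networks has bias at most $\varepsilon$. No stable rule improves this order in $H$ and $\varepsilon$.

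## 1 Introduction

Value-based reinforcement learning regresses a network on targets built from its own predictions. DQN [2] controls this feedback by freezing a copy of the network, for a period that has to be tuned. Park, Lee and Lee [1] proposed to train the target network by gradient descent instead. Their asymmetric and symmetric algorithms, AGT2-DQN and SGT2-DQN, are games between two networks, and both converge with lookup tables. They suggest that a well-designed game could be stable without tuning the target update.

This raises a question about the whole approach. Can any choice of losses, for any number of networks, make bootstrapping stable for all architectures? If so, how accurate can it be? We answer both questions for the ordinary differential equation (ODE) model of training.

1. **Which games are stable.** Networks that depend on one another in a loop must share a potential function, to first order. Otherwise, a smooth reparameterization of the lookup table creates an attracting cycle (Theorem 1).
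2. **The exact price.** A stable rule whose $m$ networks learn only from rewards is, in the worst case, no more accurate than summing the first $m$ discounted rewards (Theorem 2). An online network and a gradient-trained target network can therefore be relied on to see only two steps ahead.
3. **The optimal way around it.** If some networks learn the distribution shift, about $\sqrt H$ networks suffice for off-policy evaluation, instead of $H$ (Theorem 3). This is optimal among all stable rules (Theorem 4).

## 2 Related works

Hard updates [2] and soft updates [3] act on parameters. They stabilize learning under structural assumptions when they are slow enough for the given problem and features [4, 5, 6]. The updates studied here act through losses, with all constants fixed before the architecture is chosen.

Tsitsiklis and Van Roy [7] showed that temporal-difference (TD) learning can diverge along a spiral. Ollivier [8] showed that it is a gradient method on reversible chains. Brandfonbrener and Bruna [9] generalized the spiral and proved on-policy convergence for well-conditioned overparameterized networks. They also observed that known convergent alternatives use two time scales, as in [10], or change the solution, as in [11]. Our lower bounds show that no single-time-scale rule in our class avoids changing the solution.

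Fixed-horizon learning, due to De Asis et al. [12], is the closest stable method. It has bias at most $\gamma^m/(1-\gamma)$ with $m$ networks. That upper bound is theirs. The matching lower bound and the off-policy improvement are proved here.

Weighted potential games come from Monderer and Shapley [13], and cycles of gradient play are studied in [14]. The loops in our proof use the area effect familiar from nonholonomic control [15]. Our algorithm combines three existing ideas: preconditioning by the symmetric part [16, 17], emphatic weights and their contraction property [18, 19], and gradual rescaling, as used for directed Laplacians in [20].

## 3 Preliminaries

### 3.1 Markov decision problem

Fix $\gamma\in(0,1)$ and let $H=1/(1-\gamma)$. A *problem* consists of a set $\mathcal S$ of $n$ states, a transition matrix $P$, rewards $r(s,s')\in[-1,1]$, and a sampling distribution $d>0$. Transitions are drawn as $s\sim d$ and $s'\sim P(s,\cdot)$. The goal is
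$$V=(I-\gamma P)^{-1}R,\qquad R(s)=\mathbb E[r(s,s')\mid s].$$

Evaluating $Q^\pi$ in a Markov decision process (MDP) has this form, with state-action pairs as states. So does finding $Q^*$ in an MDP with one action. Hence our lower bounds also apply to Q-learning.

We write
$$D=\operatorname{diag}(d),\quad W=DP,\quad D'=\operatorname{diag}(P^Td),\quad \|v\|_d^2=\sum_s d(s)|v(s)|^2 .$$
A problem has *concentrability at most $C$* if $d^TP^k\le Cd^T$ for all $k\ge0$. It is *on-policy* if $D'=D$, which is the case $C=1$.

### 3.2 Gradient tracking rules

Network $i\in\{1,\dots,m\}$ has its own parameter $\theta_i$ and output $x_i=\Psi_i(\theta_i)\in\mathbb R^n$. The vector $x(s)\in\mathbb R^m$ collects the outputs at state $s$.

**Definition 1.** A *rule* consists of $C^1$ maps $G^0,G^1:\mathbb R^m\times\mathbb R\times\mathbb R^m\to\mathbb R^m$ and a $C^1$ readout $F:\mathbb R^m\to\mathbb R$. These may depend on $\gamma$, but not on the problem or on $\Psi$. Given a transition $(s,r,s')$, the rule performs
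$$\theta_i\leftarrow\theta_i-\alpha\big[G^0_i\,\nabla_{\theta_i}x_i(s)+G^1_i\,\nabla_{\theta_i}x_i(s')\big],$$
with $G^0,G^1$ evaluated at $(x(s),r,x(s'))$. We call these the *pushes* at $s$ and $s'$. The rule is *value-only* if $G^0(0,0,0)=G^1(0,0,0)=0$.

This definition allows a different loss for each network, any placement of stop-gradients, and any constant ratios of step-sizes. A value-only rule, started at zero, learns nothing until it sees a reward. On evaluation problems, examples include TD, residual gradient, fixed-horizon TD, AGT2-DQN and SGT2-DQN.

The ODE model of a rule is
$$\dot\theta_i=-\partial\Psi_i(\theta_i)^T g_i(\Psi(\theta)),\tag{1}$$
where $\partial\Psi_i$ is the Jacobian and
$$g(x)(s)=\sum_{s'}W(s,s')G^0(x(s),r(s,s'),x(s'))+\sum_{s'}W(s',s)G^1(x(s'),r(s',s),x(s)).$$

An *architecture* is a smooth map $\Psi_i$ whose tangent kernel $\partial\Psi_i\partial\Psi_i^T$ has eigenvalues bounded above and away from zero, uniformly in $\theta_i$. On any architecture, gradient flow solves every least-squares regression exponentially fast. A *warped table* is a smooth diffeomorphism of $\mathbb R^n$ that is the identity outside a compact set. Every warped table is an architecture.

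An *attracting cycle* is a nonconstant periodic orbit whose nontrivial Floquet multipliers lie inside the unit disc. It attracts an open set of initial parameters. A matrix is *positive stable* if all its eigenvalues have positive real part.

**Definition 2.** A rule is *stable* if the following hold on every problem:

- $g$ has a unique zero $x^*$, and $\partial g(x^*)$ is positive stable.
- No choice of architectures gives (1) an attracting cycle.

The estimate of a stable rule is $\hat V(s)=F(x^*(s))$. We measure its error relative to the reward scale:
$$\operatorname{bias}_\infty=\sup\frac{\|\hat V-V\|_\infty}{\|r\|_\infty},\qquad \operatorname{bias}_C=\sup\frac{\|\hat V-V\|_d}{\|r\|_\infty}.$$
The first supremum is over all problems with $r\neq0$. The second is over those with concentrability at most $C$.

## 4 Convergence analysis of gradient target tracking

Write $J=\partial g(x^*)$ in $n\times n$ blocks $J_{ij}$. Network $i$ *listens to* network $j\ne i$ if $J_{ij}\neq0$. The strongly connected components of this directed graph are called *teams*. With the teams in topological order, $J$ is block triangular.

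**Definition 3.** The matrix $J$ is *hierarchical* if there are weights $w_i>0$ such that $w_iJ_{ij}=w_jJ_{ji}^T$ whenever $i$ and $j$ belong to the same team, including $i=j$.

In a hierarchical game, each team minimizes one quadratic potential, given the outputs of the earlier teams.

**Theorem 1.** *Let $n\ge4$. Let $g:(\mathbb R^n)^m\to(\mathbb R^n)^m$ be $C^1$ near a zero $x^*$, with $J=\partial g(x^*)$ positive stable.*

*(a) If $J$ is not hierarchical, then (1) has an attracting cycle for some warped tables.*

*(b) If $J$ is hierarchical and $g$ is affine, then $x(t)\to x^*$ for all architectures and all initial parameters.*

The proof is in Appendix C. The networks in (a) represent every function and have no spurious stationary points in regression. When $g$ is affine, the cycle can be dilated to any size.

**Corollary 1.** *Consider an MDP with at least two states, at least two actions, a unique optimal policy, and a positive sampling distribution. For every tracking weight $\beta>0$, the ODE model of each of AGT2-DQN and SGT2-DQN has an attracting cycle for some warped table, used for both networks.*

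Hard updates with growing periods behave differently. On any architecture, regression on a frozen Bellman target for time $T_k$ gives
$$\|Q_{k+1}-Q^*\|_\infty\le(\gamma+O(e^{-cT_k}))\|Q_k-Q^*\|_\infty$$
for some $c>0$. Thus $T_k\to\infty$ ensures convergence, including on the examples in Corollary 1.

## 5 Analysis of optimality

Fixed-horizon Q-learning [12] regresses $Q_i(s,a)$ on $r+\gamma\max_{a'}Q_{i-1}(s',a')$ for $i=1,\dots,m$, with $Q_0=0$. It is the simplest hierarchy. Theorem 1 also permits teams with internal feedback, which can carry information over arbitrarily long distances. The next theorem shows that this freedom gains nothing in the worst case.

**Theorem 2.**

*(a) Over all stable value-only rules with $m$ networks,*
$$\min\ \operatorname{bias}_\infty=\frac{\gamma^m}{1-\gamma}.$$
*Fixed-horizon learning attains the minimum. Its control version converges on every MDP and all architectures, with the same error bound.*

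*(b) If $\gamma\ge3/4$, every stable value-only rule with $m$ networks has $\operatorname{bias}_5\ge\frac H8e^{-3m/H}$.*

The proof is in Appendix D. By Theorem 1, a team that bootstraps from itself must also be pushed at the next state. We add a heavily sampled state that feeds all other states. Its pushes overwhelm the internal feedback, after which each network transmits information by only one step. Part (b) shows that mild distribution shift already forces $m=\Omega(H\log(H/\varepsilon))$ for a small bias $\varepsilon$.

## 6 Gradient target tracking with learned weights

To beat Theorem 2, a rule must learn something even when there is no reward. We let it learn weights that undo the distribution shift.

The basic component approximately solves $Mv=y$. Given $\rho\in(0,1)$ and an integer $\ell\ge1$, set
$$\Sigma=\frac{M+M^T}2,\quad \Omega=\frac{M^T-M}2,\quad \kappa=\frac{\rho}{\sqrt{1-\rho^2}},\quad q=\frac{\rho}{1+\sqrt{1-\rho^2}}.$$
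The block $\operatorname{Cheb}(M,y,\rho,\ell)$ has networks $v_0,\dots,v_{\ell-1}$, whose fields $g_i$ are
$$\Sigma v_0-y,\qquad \Sigma v_1-\kappa^{-1}\Omega v_0,\qquad \Sigma(v_k-v_{k-2})-2\kappa^{-1}\Omega v_{k-1}\quad(k\ge2).\tag{2}$$
Its output is $\hat v=\sqrt{1-\rho^2}\,\big(v_0+2\sum_{k=1}^{\ell-1}q^kv_k\big)$.

Off-policy, the symmetric part of $D-\gamma W$ can be indefinite, so this block cannot be used directly. Emphatic weights restore definiteness, but they solve the transposed equation, which has the same difficulty. We resolve this by lengthening the horizon in stages. The weights for one horizon make the equation for a longer horizon solvable. A diagonal correction keeps each stage stable even when its weights are wrong. All stages train simultaneously, as specified in Algorithm 1 of Appendix A.

**Theorem 3.** *Let $C\ge1$ and $0<\varepsilon\le1$. Algorithm 1 is a stable rule with*
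$$m=O\big(\sqrt H\log(CH/\varepsilon)\big)\qquad\text{and}\qquad\operatorname{bias}_C\le\varepsilon .$$
*On every problem, whatever its concentrability, the outputs converge for all architectures and all initial parameters.*

**Theorem 4.** *If $\gamma\ge3/4$, every stable rule with $m$ networks has $\operatorname{bias}_1\ge\frac H8e^{-2m/\sqrt H}$. In particular, no stable rule is exact.*

The proofs are in Appendices E and D, respectively. For fixed $C\ge5$, $H\geq4$ and $\varepsilon\le1/4$, the number of networks needed for $\operatorname{bias}_C\le\varepsilon$ is therefore $\Theta(H\log(H/\varepsilon))$ for value-only rules and $\Theta(\sqrt H\log(H/\varepsilon))$ for general rules.

## 7 Conclusion

No fixed game of gradient-trained networks in our class is both exact and stable for all architectures. The best value-only rule is plain truncation. Learned weights reduce the required number of networks quadratically in the horizon.

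These results concern the ODE model and worst-case smooth architectures. They do not assert cycles for a particular multilayer perceptron, and Algorithm 1 has not been tested experimentally. Parameter copying, separated time scales, and losses that couple several transitions lie outside Definition 1. Whether $\sqrt H$ is attainable for control remains open.

## Appendix A. Gradient target tracking with learned weights

Let $U=CH$ and $\Gamma=128U^3/\varepsilon$. Let $K$ be the least positive integer with $(3/2)^K\ge H(K+1)\log\Gamma$. Define
$$\gamma_j=\gamma^{(3/2)^j},\qquad \rho_j=\gamma_j^{1/4},\qquad \ell_j=\big\lceil (j+1)(2/3)^{j/2}\sqrt{2H}\log\Gamma\big\rceil .$$

Fix two smooth 1-Lipschitz functions. The first, $\operatorname{clip}:\mathbb R\to[\frac12,2U]$, is the identity on $[1,U]$. The second satisfies $\sigma(a)\ge\max(a,0)$ and $\sigma(-1)=0$. Functions, products and quotients of vectors act entrywise.

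**Algorithm 1.** Set $u_K\equiv1$. For $j=K-1,\dots,0$, write $u=u_{j+1}$ and add the following networks.

1. Add a network $\tau_j$ with field $D\tau_j-W^Tu$.
2. Define $\tilde u=u+\sigma(\gamma_{j+1}\tau_j-u)$ and $M_j=\operatorname{diag}(\tilde u)D-\gamma_j\operatorname{diag}(u)W$.
3. If $j\ge1$, add $\operatorname{Cheb}(M_j^T,d,\rho_j,\ell_j)$ and set $u_j=\operatorname{clip}(u\hat v)$.
4. If $j=0$, add $\operatorname{Cheb}(M_0,D(uR),\rho_0,\ell_0)$ and use its output as the readout.

Update every network on every transition, using the current outputs of the others.

This is a rule in the sense of Definition 1. Indeed, $u(s)$ and $\tilde u(s)$ are smooth functions of earlier outputs at $s$, and each field is a linear combination of the following expected pushes.

| Term | Push at $s$ | Push at $s'$ |
|---|---|---|
| $D\tau_j-W^Tu$ | $\tau_j(s)$ | $-u(s)$ |
| $M_jv$ | $\tilde u(s)v(s)-\gamma_ju(s)v(s')$ | $0$ |
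| $M_j^Tv$ | $\tilde u(s)v(s)$ | $-\gamma_ju(s)v(s)$ |
| $d$ | $1$ | $0$ |
| $D(uR)$ | $u(s)r$ | $0$ |

## Appendix B. Basic lemmas

**Lemma 1.** *Split the networks into ordered groups. Suppose that there are weights $w_i>0$ such that each group $I$ satisfies*
$$(w_ig_i(x))_{i\in I}=\Sigma_I(x_<)\,x_I-b_I(x_<),$$
*where $x_<$ denotes the outputs of earlier groups and $\Sigma_I,b_I$ are locally Lipschitz. Suppose that solving these equations for zero, in order, produces $x^*$ with every $\Sigma_I(x^*_<)$ symmetric positive definite. Then $x(t)\to x^*$ for all architectures and initial parameters. If $g$ is $C^1$, both conditions of Definition 2 hold.*

*Proof.* Assume inductively that $x_<(t)\to x_<^*$. Put $e=x_I-x_I^*$ and $\Sigma=\Sigma_I(x_<^*)$. Then
$$\dot e=-\Theta(t)(\Sigma e+\xi),\qquad |\xi|\le\delta(t)(1+|e|),$$
where $\Theta(t)$ is symmetric, bounded and uniformly positive definite, and $\delta(t)$ is bounded and tends to zero. Hence $E=e^T\Sigma e$ satisfies $\dot E\le-c_1E+c_2\delta(t)(1+E)$ with $c_1,c_2>0$. The solution exists for all time, and $E\to0$.

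The zero $x^*$ is unique by construction. The diagonal blocks $\operatorname{diag}(w)^{-1}\Sigma$ of the Jacobian have positive eigenvalues. Any periodic orbit has $x\equiv x^*$, so it is a point. ∎

The next lemma is a classical consequence of the maximum principle.

**Lemma 2.** *Let $f$ and $\tilde f$ be rational functions with no poles on the unit circle. Suppose that, inside the disc, $f$ has only a simple pole $a$ with residue $\varrho$, and $\tilde f$ has poles $a_1,\dots,a_k\neq a$, listed with multiplicity. Then*
$$\max_{|\zeta|=1}|f-\tilde f|\ge\frac{|\varrho|}{1-|a|^2}\prod_{j=1}^k\Big|\frac{a-a_j}{1-\bar a_ja}\Big| .$$

*Proof.* The function $(f-\tilde f)\frac{\zeta-a}{1-\bar a\zeta}\prod_j\frac{\zeta-a_j}{1-\bar a_j\zeta}$ is holomorphic on the closed disc and has modulus $|f-\tilde f|$ on the circle. Evaluate it at $a$. ∎

For $\rho,\kappa,q$ as in Section 6, we have $\kappa=2q/(1-q^2)$, $\sqrt{1-\rho^2}=(1-q^2)/(1+q^2)$, and $\log(1/q)=\operatorname{arcosh}(1/\rho)$. The generating function of the Chebyshev polynomials $T_k$, evaluated at $iq$, gives
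$$\frac1{1-i\kappa y}=\sqrt{1-\rho^2}\,\Big(1+2\sum_{k\ge1}(iq)^kT_k(y)\Big),\qquad y\in[-1,1].\tag{3}$$

## Appendix C. Proof of Theorem 1 and Corollary 1

For part (b), the block of $J$ belonging to each team is positive stable. It becomes symmetric after multiplication by the positive weights, so it becomes positive definite. Lemma 1 applies.

For part (a), we use two standard facts. First, attracting cycles persist under $C^1$-small perturbations of the vector field. Second, for $n\ge4$, any two smooth embeddings of a finite disjoint union of circles in $\mathbb R^n$ differ by a warped table. This follows from Whitney's isotopy theorem and isotopy extension [21, Chapter 8].

The plan is to build a loop along which every network descends its own loss, make the networks synchronize on that loop, and then make the loop attracting.

**Step 1: Reductions.** It suffices to treat $g(x)=Jx$. Given warped tables $\Psi$ for this case, use $x^*+\delta\Psi((\theta-x^*)/\delta)$. In the variable $(\theta-x^*)/\delta$, this replaces $Jx$ by $g(x^*+\delta x)/\delta$. The latter tends to $Jx$ in $C^1$ on compact sets as $\delta\to0$.

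Choose a team that violates Definition 3, and give all other networks ordinary tables. Those to which the team listens, directly or indirectly, form an autonomous stable linear system, which we place at zero. The remaining networks do not influence the team. They form a stable linear system, which has a periodic response to any cycle of the team. The monodromy matrix is block triangular, so an attracting cycle of the team gives one of the full system.

We may therefore assume that all $m$ networks form one team.

**Step 2: Directions of descent for all networks.** Choose unit vectors $\nu_i\in\mathbb R^n$ with the following two properties:

- For $i\ne j$, restriction of bilinear forms to $\nu_i^\perp\times\nu_j^\perp$ is injective on $\operatorname{span}\{J_{ij},J_{ji}^T\}$.
- If $J_{ii}-J_{ii}^T\ne0$, its restriction to $\nu_i^\perp$ is nonzero.

Each requirement is witnessed by at most two vectors per network, so it can be met on its own. Its failure is a polynomial condition on the matrices $|\nu_i|^2I-\nu_i\nu_i^T$. A generic choice therefore meets all the requirements.

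For $u,v\in\prod_i\nu_i^\perp$, define $\omega(u,v)\in\mathbb R^m$ by
$$\omega_i(u,v)=\langle u_i,(Jv)_i\rangle-\langle v_i,(Ju)_i\rangle .$$
Finite sums of such vectors form a subspace. We claim that it contains a strictly positive vector.

Otherwise, Gordan's theorem gives a nonzero $w\ge0$ orthogonal to this subspace. Take $u$ and $v$ supported on single networks. By the choice of $\nu$, we obtain $w_iJ_{ij}=w_jJ_{ji}^T$ for all $i,j$. If $w_i>0$ and $i$ listens to $j$, then $w_j>0$. Strong connectivity gives $w>0$, so $J$ is hierarchical, a contradiction.

Fix a strictly positive sum $\bar\omega=\sum_k\omega(u^k,v^k)$.

**Step 3: Synchronization.** For a smooth 1-periodic curve $p$ and positive 1-periodic functions $h_i$, consider the *phase system*
$$\dot\psi_i=\sum_{j\ne i}c_{ij}(t)(\psi_j-\psi_i),\qquad c_{ij}=-\frac{\langle\dot p_i,J_{ij}\dot p_j\rangle}{h_i}.\tag{4}$$
Its monodromy matrix fixes $\mathbf 1$. Call the system *locking* if the other $m-1$ eigenvalues lie inside the unit disc. We construct a locking system with $p_i\perp\nu_i$ and
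$$\int_0^1h_i\,dt=-\int_0^1\langle\dot p_i,(Jp)_i\rangle\,dt=\bar\omega_i.\tag{5}$$

Number the networks so that each $i>1$ listens to some $j(i)<i$. Choose disjoint closed intervals in $(0,1)$: first one for each $i=2,\dots,m$, in this order, and then one for each pair $(u^k,v^k)$. Set $p=0$ outside them.

On the interval of $(u^k,v^k)$, let $p=a(t)u^k+b(t)v^k$, where $a,b$ are smooth, supported in that interval, and satisfy $\int a\dot b=1$. This interval contributes $\omega_i(u^k,v^k)$ to the middle expression in (5).

On the interval of $i$, write $j=j(i)$ and choose $u\perp\nu_i$, $v\perp\nu_j$ with $\langle u,J_{ij}v\rangle=-1$. Let $p_i=\delta a(t)u$ and $p_j=\delta a(t)v$, with all other components zero. Here $a$ is smooth, supported in that interval, and satisfies $\int\dot a^2=1$. This interval contributes zero, because $\int a\dot a=0$.

Fix $0<h_0<\min_i\bar\omega_i$. Set $h_i=\delta^3$ on the interval of $i$, and $h_i=h_0$ on all other chosen intervals. For small $\delta$, we can extend $h_i$ smoothly and positively through the gaps so that (5) holds.

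On the interval of $i$, only $\psi_i$ and $\psi_j$ change. Their transition matrix is
$$\exp\begin{pmatrix}-1/\delta&1/\delta\\ c\delta^2&-c\delta^2\end{pmatrix}\longrightarrow\begin{pmatrix}0&1\\0&1\end{pmatrix}\qquad(\delta\to0),$$
where $c$ is a constant. In the limit, these intervals copy $\psi_1$ to every coordinate. The later transition matrices fix $\mathbf 1$ and do not depend on $\delta$. Hence the monodromy matrix tends to $\mathbf 1e_1^T$, and (4) is locking for small $\delta$. Fix such a $\delta$.

**Step 4: A loop of strict descent.** By (5), there are periodic functions $y_i$ with $\dot y_i=-h_i-\langle\dot p_i,(Jp)_i\rangle$. Define
$$x_i(t)=\eta^{-1}(J^{-1}\nu)_i+p_i(t)+\eta\,y_i(t)\nu_i .$$
Since $\dot p_i\perp\nu_i$, we have, as $\eta\to0$,
$$\dot x=\dot p+O(\eta),\qquad-\langle\dot x_i,(Jx)_i\rangle=h_i+O(\eta).$$

Fix a small $\eta$ and redefine
$$h_i:=-\langle\dot x_i,(Jx)_i\rangle>0.\tag{6}$$
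Then (4), with $x$ in place of $p$, is still locking. Positivity and locking are preserved by $C^1$-small changes of $x$. By general position, we may assume that the curves $x_i$ are embedded and pairwise disjoint.

**Step 5: The warped table.** In parameter space, choose disjoint round circles of lengths $\int_0^1\sqrt{h_i}\,dt$. Parameterize circle $i$ by $\varphi\in\mathbb R/\mathbb Z$ with speed $\sqrt{h_i(\varphi)}$. In its standard tubular coordinates $(\varphi,z)$, the Euclidean metric is $\lambda_i(\varphi,z)d\varphi^2+|dz|^2$, with $\lambda_i(\varphi,0)=h_i(\varphi)$.

There is a warped table $\Phi$ with $\Phi(\varphi,0)=x_i(\varphi)$ on circle $i$. On tube $i$, put $a_i(\varphi)=\partial_z\Phi(\varphi,0)^T(Jx(\varphi))_i$ and define, for $\mu>0$,
$$\Psi(\varphi,z)=\Phi\Big(\varphi+\chi(z)\,\frac{a_i(\varphi)^Tz-\mu|z|^2/2}{h_i(\varphi)},\ z\Big).$$
Set $\Psi=\Phi$ outside the tubes. The smooth cutoff $\chi$ equals one near zero. We choose its support so small that the added term has $\varphi$-derivative of modulus below one. Then $\Psi$ is a warped table.

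Use $\Psi$ for every network, with $\theta_i$ in tube $i$. Equation (1) becomes
$$\dot\varphi_i=-\lambda_i^{-1}\langle\partial_\varphi\Psi,(J\Psi)_i\rangle,\qquad \dot z_i=-\partial_z\Psi^T(J\Psi)_i .$$
At $\varphi=t\mathbf 1$ and $z=0$, equation (6) gives $\dot\varphi_i=1$ and $\dot z_i=-(a_i-a_i)=0$. This is a periodic orbit. Its variational equation is
$$\dot\psi=Y_0\psi+Y_1z,\qquad \dot z=-\mu z+Y_2\psi+Y_3z,$$
where the periodic matrices $Y_k$ do not depend on $\mu$. Indeed, $\mu$ enters only through the term $-\mu\dot x_i|z|^2/(2h_i)$ in the expansion of $\Psi$, and (6) turns this term into $-\mu z_i$.

The matrix $Y_0$ is that of the phase system for $x$. Its off-diagonal entries are $c_{ij}$, and its rows sum to zero because $\dot\varphi=\mathbf 1$ along the entire orbit.

The term $-\mu z$ decreases the norm, so solutions on $[0,1]$ are bounded uniformly in $\mu$. It follows that $z(t)=e^{-\mu t}z(0)+O(1/\mu)$. As $\mu\to\infty$, the monodromy matrix therefore tends to the direct sum of the phase monodromy and zero. For large $\mu$, the orbit is an attracting cycle. ∎

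**Proof of Corollary 1.** Let $P_*$ be the state-action transition matrix of the optimal policy. Near $(Q^*,Q^*)$, the fields of AGT2-DQN and SGT2-DQN are affine, with respective Jacobians
$$\begin{pmatrix}D&-\gamma DP_*\\-\beta D&\beta D\end{pmatrix},\qquad\begin{pmatrix}(1+\beta)D&-\beta D-\gamma DP_*\\-\beta D-\gamma DP_*&(1+\beta)D\end{pmatrix}.$$
Both are positive stable by strict diagonal dominance, the first after scaling the target coordinates by $\sqrt\gamma$, as in [1].

In both cases the networks form one team. Choose a suboptimal state-action pair $k$ and an optimal pair $l$ with $P_*(k,l)>0$. Then $J_{12}(k,l)\neq0$, whereas $J_{21}(l,k)=0$. Thus $J$ is not hierarchical. The construction above uses one table for the whole team, and Step 1 preserves this because $x_1^*=x_2^*$. ∎

## Appendix D. Proof of Theorems 2 and 4

### D.1 Linearization

Consider a stable rule for which the bias in question is finite. If it is value-only, $x=0$ is the equilibrium of every problem with zero reward.

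For a general rule, consider the problem with four states, uniform $W$ and zero reward. By uniqueness and symmetry, its equilibrium has the same value $x^0\in\mathbb R^m$ at every state. Hence $(G^0+G^1)(x^0,0,x^0)=0$. The constant $x^0$ is therefore the equilibrium of every on-policy problem with zero reward. For general rules, we use only on-policy problems below.

Write the linearized pushes at this equilibrium as
$$A_0x(s)+B_0x(s')-b_0r,\qquad A_1x(s')+B_1x(s)-b_1r .$$
The Jacobian is
$$J=A_0\otimes D+A_1\otimes D'+B_0\otimes W+B_1\otimes W^T.\tag{7}$$

Take rewards $\delta r(s)$ and let $\delta\to0$. By the implicit function theorem, the equilibrium moves by
$$\delta J^{-1}(b_0\otimes Dr+b_1\otimes W^Tr)+o(\delta).$$
Finite bias forces $F$ to vanish at the zero-reward equilibrium. Let $c$ be its gradient there. Dividing by $\delta$ shows that the linearized rule, with readout $c^Tx(s)$, obeys the same bias bound.

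### D.2 A family of test problems

For $N\ge4$, $\lambda\in(0,1)$ and $t\ge1$, take $\mathcal S=\mathbb Z_N\cup\{o\}$. Up to normalization, define for all $s'\in\mathcal S$
$$W(s,s')=\lambda\mathbf 1\{s'=s+1\}+\frac{1-\lambda}{N+1}\quad(s\in\mathbb Z_N),\qquad W(o,s')=t-1+\frac{1-\lambda}{N+1}.$$
Each state of $\mathbb Z_N$ has row sum $1$ and column sum $t$. The total mass is at most $t(N+1)$, so $d(s)\ge4/(5tN)$ on $\mathbb Z_N$.

For $t=1$, the problem is on-policy. For $t=4$, it has concentrability at most $5$. Indeed, rotation invariance gives $(d^TP^k)(s)\le1/N$ on $\mathbb Z_N$, and $d(o)\ge3/4$.

For an $N$-th root of unity $\zeta\ne1$, let $f_\zeta(s)=\zeta^s$ and $f_\zeta(o)=0$. Put $z=\lambda\zeta$. The unnormalized matrices $D,D',W,W^T$ multiply $f_\zeta$ by $1,t,z,\bar z$, respectively. For the reward $f_\zeta$, the true value is thus $f_\zeta/(1-\gamma z)$. The linearized estimate is $\mathcal R_t(z)f_\zeta$, where
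$$\mathcal R_t(z)=c^TL_t(z)^{-1}(b_0+\bar zb_1),\qquad L_t(z)=A_0+tA_1+zB_0+\bar zB_1 .$$
For each fixed $t$, these points $z$ are dense in the unit disc.

Apply the bias bound to the real and imaginary parts of $f_\zeta$. Since $\|f_\zeta\|_d^2\ge4/(5t)$, we obtain
$$\Big|\mathcal R_1(z)-\frac1{1-\gamma z}\Big|\le\sqrt{5/2}\,\operatorname{bias}_1,\qquad\Big|\mathcal R_4(z)-\frac1{1-\gamma z}\Big|\le\sqrt{10}\,\operatorname{bias}_5 .\tag{8}$$
The second inequality is for value-only rules.

### D.3 Consequences of stability

For $t>1$, the matrices $D,D',W,W^T$ are linearly independent. For $t=1$, the matrices $D,W,W^T$ are linearly independent. When only on-policy problems are used, we replace $(A_0,A_1)$ by $(A_0+A_1,0)$.

Apply Theorem 1 to one test problem and compare coefficients in (7). This gives teams and weights that work for the coefficient matrices themselves. Multiply row $i$ of these matrices and of $b_0,b_1$ by $w_i$, which leaves $\mathcal R_t$ unchanged.

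All four matrices are now block triangular. On each team $I$, the blocks $A_0^I,A_1^I$ are symmetric and $B_1^I=(B_0^I)^T$. On every problem under consideration, the corresponding block of (7) is symmetric. It is positive definite because it was positive stable before weighting.

Testing this block on $v\otimes f_\zeta$ shows that the Hermitian matrix $L_t^I(z)$ is positive definite on a dense subset of the disc. By convexity,
$$L_t^I(z)\succ0\qquad(|z|<1).\tag{9}$$
In particular, (8) extends to the open disc by continuity.

For value-only rules, we may also let $W$ tend to a point mass on a pair $s\neq s'$. This gives
$$\begin{pmatrix}A_0^I&B_0^I\\B_1^I&A_1^I\end{pmatrix}\succeq0 .$$
Testing on $(v,zv)$ shows that $L_t^I(z)\succeq0$ when $|z|=\sqrt t$. Consequently,
$$\pm(zB_0^I+\bar zB_1^I)\preceq t^{-1/2}L_t^I(0)\qquad(|z|\le1).\tag{10}$$

### D.4 Proof of Theorem 2(a)

Fix $\lambda$, an integer $\ell\ge1$, and $N=2m+2\ell$. Define
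$$r(s)=\begin{cases}1,&m\le s<m+\ell,\\-1,&m+\ell\le s<m+2\ell,\\0,&\text{otherwise}.\end{cases}$$
This reward sums to zero, so $r=\sum_{\zeta\ne1}\hat r(\zeta)f_\zeta$.

Let $\Delta_t(z)=\det L_t(z)/\det L_t(0)$. By (10),
$$(1-t^{-1/2})^m\le\Delta_t(z)\le(1+t^{-1/2})^m\qquad(|z|\le1).$$
By Cramer's rule, $\Delta_t(\lambda\zeta)\mathcal R_t(\lambda\zeta)$ is a Laurent polynomial on $|\zeta|=1$ with exponents in $[-m,m-1]$. For each such exponent $k$, we have $\sum_\zeta\hat r(\zeta)\zeta^k=r(k\bmod N)=0$. Hence the linearized estimate at state $0$ equals
$$\sum_\zeta\hat r(\zeta)\mathcal R_t(\lambda\zeta)=\sum_\zeta\hat r(\zeta)\big(1-\Delta_t(\lambda\zeta)\big)\mathcal R_t(\lambda\zeta).$$
Since $\operatorname{bias}_\infty$ is finite, $\mathcal R_t(\lambda\zeta)$ is bounded uniformly in $t$. The estimate therefore tends to zero as $t\to\infty$.

The true value does not depend on $t$, and
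$$V(0)=\sum_{k\ge0}(\gamma\lambda)^kr(k\bmod N)\ge\frac{(\gamma\lambda)^m-2(\gamma\lambda)^{m+\ell}}{1-\gamma\lambda}.$$
Letting $\ell\to\infty$ and $\lambda\to1$ proves $\operatorname{bias}_\infty\ge\gamma^m/(1-\gamma)$.

Conversely, Lemma 1 applies to fixed-horizon learning with $\Sigma_I=D$. This includes control, because the maximum is Lipschitz. The limit is the result of $m$ steps of value iteration from zero, whose error is at most $\gamma^m\|r\|_\infty/(1-\gamma)$. ∎

### D.5 Proof of Theorem 2(b)

Take $t=4$. By (10), inequality (8) extends to the unit circle. Put $z=1/\zeta$ there. The true response is $\zeta/(\zeta-\gamma)$, which has residue $\gamma$ at $\gamma$. The estimated response is
$$\zeta\,c^T\big(B_0+\zeta L_4(0)+\zeta^2B_1\big)^{-1}(b_0+\zeta b_1).$$

By (10), both $|v^*B_0^Iv|$ and $|v^*B_1^Iv|$ are at most $v^*L_4^I(0)v/4$. Moreover, $(1+|\zeta|^2)/4<|\zeta|$ for $1/3\le|\zeta|\le1$. The matrix polynomial is therefore nonsingular on this annulus, and it remains so as $B_0,B_1$ are scaled to zero. By the argument principle, its determinant has exactly $m$ zeros in the disc, all of modulus below $1/3$.

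For any such zero $a$,
$$\Big|\frac{\gamma-a}{1-\bar a\gamma}\Big|\ge\frac{3\gamma-1}{3-\gamma}\ge1-\frac2H\ge e^{-3/H}.$$
Lemma 2 and (8) give $\sqrt{10}\operatorname{bias}_5\ge\gamma e^{-3m/H}/(1-\gamma^2)$. The claim follows from
$$\frac{\gamma}{\sqrt{10}\,(1-\gamma^2)}\ge\frac H8\qquad(\gamma\ge3/4).\tag{11}$$
∎

### D.6 Proof of Theorem 4

Take $t=1$ and restrict to the chord $z=\gamma+i\sqrt{1-\gamma^2}\,y$, where $-1<y<1$. On this chord, $\mathcal R_1$ is a rational function of $y$ of degree at most $m$.

By (9), each $L_1^I(z)$ is a positive definite matrix plus $y$ times a Hermitian matrix. Its determinant has only real roots in $y$. Thus every pole of the rational function is real or infinite. By (8), none lies in $[-1,1]$. After substituting $y=(\zeta+\zeta^{-1})/2$, we obtain at most $m$ poles in the unit disc, all real.

Let $\kappa,q$ correspond to $\rho=\gamma$. On the chord, $1-\gamma z=(1-\gamma^2)(1-i\kappa y)$. By (3),
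$$\frac1{1-\gamma z}=\frac1{\sqrt{1-\gamma^2}}\Big(\frac1{1-iq\zeta}+\frac{iq}{\zeta-iq}\Big).$$
For real $a\in(-1,1)$,
$$\Big|\frac{iq-a}{1-iqa}\Big|^2=\frac{q^2+a^2}{1+q^2a^2}\ge q^2 .$$
Lemma 2 and (8) now give
$$\sqrt{5/2}\,\operatorname{bias}_1\ge\frac{q^{m+1}}{\sqrt{1-\gamma^2}\,(1-q^2)}=\frac{\gamma q^m}{2(1-\gamma^2)}.$$
Finally, $\log(1/q)=\operatorname{arcosh}(1/\gamma)\le\sqrt{2/(\gamma H)}\le2/\sqrt H$. The claim follows from (11). ∎

## Appendix E. Proof of Theorem 3

### E.1 Error of one block

**Lemma 3.** *Let $M=\Lambda-X$ be real, where $\Lambda$ is diagonal and $(1-\rho)\Lambda\succeq D/(8H)$. Suppose that $|v^*Xv|\le\rho\,v^*\Lambda v$ for all complex $v$. Then $\Sigma\succeq D/(8H)$. Moreover, for every vector $f$, the equilibrium output of $\operatorname{Cheb}(M,Df,\rho,\ell)$ satisfies*
$$\|\hat v-M^{-1}Df\|_d\le24Hq^\ell\|f\|_d,\qquad\text{and}\qquad\|M^{-1}Df\|_d\le8H\|f\|_d .$$

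*Proof.* Normalize $v^*\Lambda v=1$ and write $v^*Xv=\rho(a+ib)$, with $a^2+b^2\le1$. Then $v^*\Sigma v=1-\rho a\ge1-\rho$, which proves the first claim. By Cauchy–Schwarz, $\rho a+\sqrt{1-\rho^2}\,|b|\le1$. Hence $|v^*\Omega v|=\rho|b|\le\kappa\,v^*\Sigma v$.

It follows that $Z=-i\kappa^{-1}\Sigma^{-1}\Omega$ is self-adjoint in the $\Sigma$-inner product, with spectrum in $[-1,1]$. At equilibrium, (2) gives $v_0=\Sigma^{-1}Df$ and $v_k=i^kT_k(Z)v_0$. Also, $M^{-1}Df=(I-i\kappa Z)^{-1}v_0$.

Thus $\|M^{-1}Df\|_\Sigma\le\|v_0\|_\Sigma$. By (3),
$$\|\hat v-M^{-1}Df\|_\Sigma\le\frac{2\sqrt{1-\rho^2}}{1-q}q^\ell\|v_0\|_\Sigma=\frac{2(1+q)}{1+q^2}q^\ell\|v_0\|_\Sigma\le3q^\ell\|v_0\|_\Sigma .$$
To conclude, use $\|\cdot\|_d\le\sqrt{8H}\|\cdot\|_\Sigma$ and $\|v_0\|_\Sigma\le\sqrt{8H}\|f\|_d$. ∎

### E.2 Stability

Consider stage $j$ on an arbitrary problem, with $\tau_j$ at its equilibrium $D^{-1}W^Tu$. By construction, $\tilde u\ge u\ge1/2$ and $\tilde u\ge\gamma_{j+1}\tau_j$. Cauchy–Schwarz over transitions gives
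$$|v^*\operatorname{diag}(u)Wv|\le\Big(\sum_sd\,u|v|^2\Big)^{1/2}\Big(\sum_sd\,\tau_j|v|^2\Big)^{1/2}\le\gamma_{j+1}^{-1/2}\sum_sd\,\tilde u|v|^2 .$$

We have $\gamma_j\gamma_{j+1}^{-1/2}=\rho_j$ and $1-\rho_j\ge(1-\gamma_j)/4\ge1/(4H)$. Lemma 3 therefore applies to both $M_j$ and $M_j^T$. In particular, every network has a positive definite matrix at equilibrium. Lemma 1, with one network per group, proves stability and global convergence.

### E.3 Bias

Now assume concentrability at most $C$. Let $P^\dagger=D^{-1}W^T$, the adjoint of $P$ in the $d$-inner product. Jensen's inequality gives $\|P^\dagger\|_d=\|P\|_d\le\sqrt C$.

The ideal weights $u_j^*=(I-\gamma_jP^\dagger)^{-1}\mathbf 1$ satisfy $1\le u_j^*\le U$. At equilibrium, put $\eta_j=\|u_j-u_j^*\|_d$ for $j\ge1$. Since $\gamma_{j+1}P^\dagger u_{j+1}^*-u_{j+1}^*=-\mathbf 1$ and $\sigma(-1)=0$, stage $j$ satisfies
$$\|\tilde u-u\|_d\le(1+\sqrt C)\eta_{j+1}\le2C\eta_{j+1}.$$

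For $j\ge1$, let $\bar v=u_j^*/u$. Then $\|\bar v\|_\infty\le2U$ and
$$M_j^T\bar v=d+D\big((\tilde u-u)\bar v\big).$$
Let $q_j$ correspond to $\rho_j$. Lemma 3 gives $\|\hat v-\bar v\|_d\le24Hq_j^{\ell_j}+32U^2\eta_{j+1}$. Since $u\le2U$ and clipping fixes $u_j^*$,
$$\eta_j\le64U^3\big(q_j^{\ell_j}+\eta_{j+1}\big).\tag{12}$$

For $j=0$, we have $M_0V=D(uR)+D((\tilde u-u)V)$ and $\|V\|_\infty\le H\|r\|_\infty$. Lemma 3 gives
$$\eta_0:=\frac{\|\hat V-V\|_d}{\|r\|_\infty}\le48HUq_0^{\ell_0}+16H^2C\eta_1 .$$
Thus (12) also holds for $j=0$.

The inequalities $\cosh a\le e^{a^2/2}$ and $\log(1/\gamma)\ge1/H$ imply
$$\log(1/q_j)\ge\sqrt{2\log(1/\rho_j)}\ge\frac{(3/2)^{j/2}}{\sqrt{2H}} .$$
Hence $q_j^{\ell_j}\le\Gamma^{-j-1}$. The choice of $K$ gives $\gamma_K\le\Gamma^{-K-1}$, so $\eta_K\le U\gamma_K\le\Gamma^{-K}$. Downward induction in (12) now yields
$$\eta_j\le128U^3\Gamma^{-j-1}=\varepsilon\Gamma^{-j}\qquad(0\le j<K).$$
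In particular, $\eta_0\le\varepsilon$.

### E.4 Number of networks

We have $K=O(\log(H\log\Gamma))$ and $\sum_{j\ge0}(j+1)(2/3)^{j/2}<30$. Therefore
$$m=\sum_{j<K}(\ell_j+1)\le2K+30\sqrt{2H}\log\Gamma=O\big(\sqrt H\log(CH/\varepsilon)\big).$$
∎
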